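# Near-Optimal Algorithms for Deciding Markov Equivalence and Inclusion of Cyclic Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson (1996) showed that Markov equivalence of two directed cyclic graphs with $n$ vertices and $e$ edges can be decided in time $O(n^9)$, and Claassen and Mooij (2023) reduced this to $O(n^5)$. We decide it in time $O(n^{1+\varepsilon}e)$ when $e\le n^{5/4}$, and in time $O(n^{25/8+\varepsilon})$ always. Under the 3-Orthogonal Vectors Conjecture, time $(ne)^{1-o(1)}$ is necessary at every density. The first exponent is then optimal, and the second is within $1/8$ of optimal. We also widen the problem in three ways. The graphs may contain undirected edges, which covers Koster's reciprocal graphs. The one-sided question, whether every separation of one graph holds in another, is decidable in time $O(e^2)$. Finally, equivalence remains decidable in polynomial time when one of the two graphs has arbitrarily many hidden variables.

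## 1. INTRODUCTION

Directed graphs with cycles represent the conditional independencies of linear systems with feedback (Spirtes 1995). Koster (1996) placed these graphs and chain graphs in a common class, the reciprocal graphs. Two graphs are Markov equivalent if they have the same separation relations, so that conditional independence cannot tell them apart.

Equivalence was characterized for acyclic directed graphs by Verma and Pearl (1990), and for chain graphs by Frydenberg (1990). Koster asked for a characterization for reciprocal graphs. Richardson (1996), who records that question, settled the directed case with the Cyclic Equivalence Theorem, whose seven conditions can be checked in time $O(n^9)$ or $O(n^3e^4)$. The closest later work is that of Claassen and Mooij (2023), who simplified the conditions and obtained $O(n^5)$. Semnani and Robeva (2023) describe the equivalence classes by partially ordered partitions of the vertices. Meek and Sadeghi (2026) treat mixed graphs, but only those that are equivalent to acyclic ones. Spirtes (1995) asked whether equivalence of cyclic graphs is still decidable in polynomial time when some variables are hidden.

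Throughout, $n$ is the number of vertices, hidden ones included, and $e\ge n$ is an upper bound on the total number of edges. The constant $\varepsilon>0$ is arbitrary. We obtain the following deterministic bounds. The fractional exponents use the matrix multiplication results stated in §4.1.

| Problem | Time |
|---|---|
| Equivalence, when $e\le n^{5/4}$ | $O(n^{1+\varepsilon}e)$ |
| Equivalence, at any density | $O(n^{25/8+\varepsilon})$ |
| Equivalence of directed graphs with $k$ cyclic components and in-degree at most $\Delta$ | $O((1+k\Delta)e)$ |
| Whether every separation of $G$ holds in $H$, where $H$ may have hidden vertices | $O(\min\{e^2,\ n^{5/4+\varepsilon}e\})$ |
| Equivalence, when one graph has hidden vertices | $O(n^3e)$ |

Every row except the third allows undirected edges. We thus answer Koster's question, and we answer Spirtes's question when one of the graphs is fully observed. Section 4.2 gives the lower bounds. All proofs are in the Appendix, and none uses the Cyclic Equivalence Theorem.

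## 2. CYCLIC GRAPHICAL MODELS

A *graph* has a finite vertex set and two kinds of edges between distinct vertices: *arrows* $a\to b$ and *lines* $a-b$. Cycles of every kind are allowed. A graph without lines is *directed*.

**Definition:** Parent, Ancestor, Component

A vertex $a$ is a *parent* of $b$ if $a\to b$ or $a-b$. On a *forward* path or walk, each vertex is a parent of the next. The set $\mathrm{An}(W)$ of *ancestors* of $W$ consists of the vertices with a forward path, possibly of length zero, to $W$. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$.

A *component* is a maximal set of vertices that are all ancestors of one another. It is *cyclic* if it has more than one vertex. We write $P(C)$ for the set of vertices outside a component $C$ that are parents of vertices in $C$. A *topological order* lists each component after all the other components that contain its ancestors.

**Definition:** Section, Family, Moral Graph

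A *section* is a connected component of the graph obtained by deleting all arrows. The *family* $F_\sigma$ of a section $\sigma$ consists of the tails of the arrows into $\sigma$, together with the vertex of $\sigma$ if $|\sigma|=1$. For ancestral $A$, the *moral graph* $M(A)$ is the undirected graph on $A$ in which two vertices are adjacent if they are joined by an edge, or lie in a common family $F_\sigma$ with $\sigma\subseteq A$.

There are at most $n$ families, and their total size is at most $2e$. In a directed graph the family $F_v$ consists of $v$ and its parents, and the families cover all the edges. Subscripts or superscripts will indicate which graph is meant.

### 2.1 THE GLOBAL MARKOV CONDITION

For disjoint sets $X,Y,Z$, we say that $X$ and $Y$ are *separated given* $Z$ if every path between them in $M(\mathrm{An}(X\cup Y\cup Z))$ meets $Z$. This is the criterion of Frydenberg (1990) for chain graphs and of Koster (1996) for reciprocal graphs. In directed graphs, with or without cycles, it coincides with d-separation (Lauritzen et al. 1990, Spirtes 1995). A distribution satisfies the global Markov condition if each separation is a conditional independence.

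### 2.2 OBSERVED AND HIDDEN VARIABLES

We fix a set $V$ of observed vertices. The graphs $G,G_1,G_2$ always have vertex set $V$. The graph $H$ may have further vertices, called *hidden*, which may lie anywhere, including on cycles. In particular, a bidirected edge can be represented by a hidden common parent.

**Definition:** Markov Equivalence and Inclusion

$I(H)$ is the set of separation relations of $H$ among subsets of $V$, and likewise for $I(G)$. The graphs are *Markov equivalent* if $I(G)=I(H)$. The *inclusion problem* asks whether $I(G)\subseteq I(H)$.

## 3. MARKOV EQUIVALENCE AND INCLUSION

### 3.1 THE UNION OF TWO GRAPHS

The algorithms of Richardson and of Claassen and Mooij extract invariant features from each graph and compare the results. We instead let the two graphs jointly determine what has to be checked.

**Definition:** Block, Primary and Secondary Component

Let $U$ be the graph containing all edges of $G_1$ and of $G_2$. Its components are called *blocks*. Each component $C$ of $G_j$ lies in one block. We call $C$ *secondary* if $P_j(C)$ meets that block, and *primary* otherwise.

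**Theorem 1 (Union Theorem).** *$G_1$ and $G_2$ are Markov equivalent if and only if the following conditions hold.*

**(1)** *For each block $B$, the graphs $M_1(\mathrm{An}_U(B))$ and $M_2(\mathrm{An}_U(B))$ induce the same subgraph on $B\cup P_U(B)$.*

**(2)** *For $j=1,2$ and each secondary component $C$ of $G_j$, the set $P_j(C)$ is complete in $M_j(\mathrm{An}_j(P_j(C)))$.*

For example, $x\to a\rightleftarrows b\leftarrow y$ and $x\to b\rightleftarrows a\leftarrow y$ have blocks $\{x\},\{y\},\{a,b\}$. No component is secondary and the moral graphs agree, so these graphs are equivalent.

In contrast, $a\to c\leftarrow b$ and the graph with arrows $c\to a$, $c\to b$, $a\to b$ have a single block. Both moral graphs are triangles, so (1) holds. Condition (2) fails at the component $\{c\}$ of the first graph.

Condition (2) is related to the rules for merging components of chain graphs (Studený 2004, Roverato 2005). What matters for computation is that the theorem inspects only $O(n)$ vertex sets, of total size $O(e)$.

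### 3.2 INCLUSION

**Definition:** Projection, Marginal Graph

Let $\Gamma$ be an undirected graph and $W$ a set of its vertices. The *projection* $\Gamma{\downarrow}W$ is the graph on $W$ in which $a$ and $b$ are adjacent if $\Gamma$ has a path between them with no interior vertex in $W$. The *marginal graph* of $H$ on $W$ is
$$H^W=M_H(\mathrm{An}_H(W)){\downarrow}W .$$

When $G$ is a directed acyclic graph, inclusion can be decided by checking in $H$ one separation for each vertex of $G$ (Pearl 1988, Lauritzen et al. 1990). With cycles, that local Markov condition is no longer equivalent to the global one. Two marginal graphs for each component take its place.

List the components of $G$ in a topological order $C_1,\dots,C_r$, and put
$$V_i=C_1\cup\dots\cup C_i,\qquad A_i=\mathrm{An}_G(C_i),\qquad P_i=P_G(C_i).$$

**Theorem 2 (Inclusion Theorem).** *$I(G)\subseteq I(H)$ if and only if the following conditions hold for each $i$.*

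**(3)** *Every edge of $H^{V_i}$ with an end in $C_i$ belongs to $M_G(V_i)$.*

**(4)** *Every edge of $H^{A_i}$ with both ends in $P_i$ belongs to $M_G(A_i)$.*

### 3.3 HIDDEN VARIABLES IN ONE GRAPH

If $H$ has hidden vertices, Theorem 2 cannot be applied in the reverse direction. However, once one inclusion is known, the other is determined by triples of vertices. Write $\mathrm{cl}(W)=\mathrm{An}_H(W)\cap V$.

**Theorem 3 (Hidden Variable Theorem).** *$I(G)=I(H)$ if and only if (3) and (4) hold for each $i$, and the following condition holds.*

**(5)** *For all $a,b,c\in V$ with $a\ne b$, and for $W=\mathrm{cl}(\{a,b,c\})$, if $ab\in G^W$ then $ab\in H^W$. Here $c$ may equal $a$ or $b$.*

We make no claim about the case in which both graphs have hidden vertices.

## 4. THE ALGORITHMS

### 4.1 RUNNING TIMES

Let $\omega(x,y,z)$ be the exponent of multiplying an $n^x\times n^y$ matrix by an $n^y\times n^z$ matrix in characteristic zero. This function is symmetric, monotone, continuous and convex (Lotti and Romani 1983). Put $\omega=\omega(1,1,1)$, and let $\alpha$ be the largest number with $\omega(1,\alpha,1)=2$. Recent preprints (OpenAI 2026, Uznański 2026) prove
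$$\omega\le 9/4,\qquad \alpha\ge 1/2,\qquad \omega(2,1,1)\le 25/8 .$$
These values give the table in §1. Our theorems do not depend on them. One may instead substitute $\omega<2.372$, $\alpha>0.321$ and $\omega(2,1,1)<3.251$ (Vassilevska Williams et al. 2024).

**Theorem 4.**

**(a)** *Equivalence of $G_1$ and $G_2$ is decidable in time $O(n^{\omega(2,1,1)+\varepsilon})$. If $e\le n^{1+\alpha/2}$, it is decidable in time $O(n^{1+\varepsilon}e)$.*

**(b)** *If $G_1$ and $G_2$ are directed, have in-degree at most $\Delta$, and have $k$ cyclic components in total, then equivalence is decidable in time $O((1+k\Delta)e)$.*

**(c)** *Whether $I(G)\subseteq I(H)$ is decidable in time $O(e^2)$, and also in time $O(n^{\omega-1+\varepsilon}e)$.*

**(d)** *Whether $I(G)=I(H)$ is decidable in time $O(n^3e)$.*

Parts (b) and (d), and the first bound in (c), use no fast matrix multiplication. Two applications of (c) decide equivalence of $G_1$ and $G_2$. Thus even the elementary algorithm takes time $O(e^2)$, which is $O(n^4)$.

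### 4.2 LOWER BOUNDS

In the *3-Orthogonal Vectors* problem (3-OV) we are given three lists of $n$ vectors in $\{0,1\}^m$. We must decide whether one vector can be chosen from each list so that no coordinate is 1 in all three. The *3-OV Conjecture* states that there is no algorithm with time $O(n^{3-\varepsilon}m^{O(1)})$, for any $\varepsilon>0$ (see Gao et al. 2017).

Conjectures of this kind were traditionally supported by the Strong Exponential Time Hypothesis, whose refutation has been announced (see arXiv:2612.34699). We assume only the statement above, in which the dimension is unrestricted. To our knowledge it remains open (see Conjecture 6 of arXiv:2612.20017).

**Theorem 5.**

**(a)** *Assume the 3-OV Conjecture, and fix $0\le\delta\le1$ and $\varepsilon>0$. For directed graphs with $n$ vertices and at most $n^{1+\delta}$ edges, neither equivalence nor inclusion is decidable in time $O(n^{2+\delta-\varepsilon})$.*

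**(b)** *Unconditionally, equivalence of directed graphs on $O(n)$ vertices and 3-OV with $O(n)$ vectors of dimension $O(n)$ each reduce to a single instance of the other in time $O(n^{\omega+\varepsilon})$.*

Under the conjecture, the exponents in the bounds $O(n^{1+\varepsilon}e)$ and $O(e^2)$ therefore cannot be lowered. Above $n^{5/4}$ edges a gap remains. It is at most a factor $n^{1/4+o(1)}$ at any density, it is $n^{1/8+o(1)}$ for dense graphs, and it disappears if $\omega=2$. By part (b), closing the gap for dense graphs is the same problem as closing it for 3-OV in dimension $n$.

Wienöbst, Weichwald and Henckel (2025) showed that constructing a moral graph is as hard as Boolean matrix multiplication. Since $\omega<3$, Theorem 5 shows that, under the conjecture, deciding equivalence is strictly harder than moralizing.

## 5. APPENDIX

### 5.1 BASIC GRAPHICAL FACTS

We say that a pair $ab$ *arises at* a component $C$ if one of $a,b$ lies in $C$ and has the other as a parent, or if $a,b\in F_\sigma$ for a section $\sigma\subseteq C$. In either case $a,b\in C\cup P(C)$. The edges of $M(A)$ are exactly the pairs that arise at components contained in $A$. If $C\subseteq A$, then $C$ is connected in $M(A)$, and each vertex of $P(C)$ has a neighbor in $C$.

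A component $C$ of an ancestral set $A$ is *terminal in $A$* if $A\setminus C$ is ancestral. In that case every edge of $M(A)$ with an end in $C$ arises at $C$.

Projection is monotone in the graph. It also satisfies $(\Gamma{\downarrow}W'){\downarrow}W=\Gamma{\downarrow}W$ for $W\subseteq W'$, as one sees by cutting paths at their vertices in $W'$ and by concatenating paths.

**Lemma 1.** *$I(G)\subseteq I(H)$ if and only if $H^W\subseteq G^W$ for all $W\subseteq V$.*

*Proof.* A path from $X$ to $Y$ that avoids $Z$ has a subpath from $X$ to $Y$ with no interior vertex in $X\cup Y\cup Z$. So $X$ and $Y$ are separated given $Z$ exactly when the marginal graph on $X\cup Y\cup Z$ has no edge between them. This proves sufficiency. For necessity, take $X=\{a\}$, $Y=\{b\}$ and $Z=W\setminus\{a,b\}$. ∎

**Lemma 2.** *The following hold in any graph $H$.*

(i) *If $W\subseteq W'$, then $H^W\subseteq H^{W'}{\downarrow}W$. Equality holds if $W'\subseteq\mathrm{An}(W)$.*

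(ii) *If $C$ is terminal in $A$, then $M(A){\downarrow}(A\setminus C)$ is obtained from $M(A\setminus C)$ by making $P(C)$ complete.*

(iii) *Let $xy\in M(\mathrm{An}(W))$ with $x\notin W$. Then there is a vertex $w\in W$ such that $xy\in M(\mathrm{An}(w))$ and some forward path from $x$ to $w$ meets $W$ only in $w$.*

*Proof.* (i) The right side equals $M(\mathrm{An}(W')){\downarrow}W$. We have $\mathrm{An}(W)\subseteq\mathrm{An}(W')$, with equality in the stated case.

(ii) An edge that arises at $C$ and has no end in $C$ lies within $P(C)$. A path between vertices of $A\setminus C$ with nonempty interior in $C$ also has both ends in $P(C)$. Conversely, any two vertices of $P(C)$ are joined through $C$.

(iii) Let $xy$ arise at the component $D\subseteq\mathrm{An}(W)$. As $x\in D\cup P(D)$, there is a forward walk from $x$ to $W$ whose first or second vertex is in $D$. Cut it at its first vertex $w$ in $W$. Since $w\neq x$, we have $D\subseteq\mathrm{An}(w)$. Now shorten the walk to a path. ∎

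### 5.2 PROOF OF THE UNION THEOREM

Condition (1) is equivalent to the following.

**(1′)** $M_1(A)=M_2(A)$ for every set $A$ that is ancestral in $U$.

Clearly (1′) implies (1). Conversely, an edge of $M_j(A)$ arises at a component inside some block $B\subseteq A$, and so has both ends in $B\cup P_U(B)$. By (1) it belongs to $M_{3-j}(\mathrm{An}_U(B))\subseteq M_{3-j}(A)$.

**Necessity.** By Lemma 1, $G_1^W=G_2^W$ for every $W$. Taking $W$ ancestral in $U$ gives (1′).

Let $C$ be a secondary component of $G_j$. Put $W_0=\mathrm{An}_j(P_j(C))$, which is disjoint from $C$. Applying $\mathrm{An}_1$ and $\mathrm{An}_2$ alternately gives sets $W_0\subseteq W_1\subseteq\cdots$ that end at $A=\mathrm{An}_U(W_0)$. At each step, apply Lemma 2(i) to the graph whose ancestors were taken. The two graphs have the same marginal graphs, so $G_j^{W_t}=G_j^{W_{t+1}}{\downarrow}W_t$ for every $t$. Hence
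$$M_j(W_0)=M_j(A){\downarrow}W_0 .$$
Since $C$ is secondary, $C\subseteq A$. Any two vertices of $P_j(C)$ are joined in $M_j(A)$ through $C$, so they are adjacent in $M_j(W_0)$. This is (2).

**Sufficiency.** Fix $j$ and a topological order of $G_j$. Notation without a subscript refers to $G_j$. For a vertex or component $v$, let $\rho(v)$ be the set of primary components contained in $\mathrm{An}(v)$.

*Step 1. Let $C$ be secondary, and let $t(C)$ be the last component that meets $P(C)$. Then $t(C)$ lies in the block of $C$, and*
$$P(C)\subseteq t(C)\cup P(t(C)).\tag{6}$$

The component $t(C)$ is terminal in $\mathrm{An}(P(C))$. By (2), a vertex of $P(C)\cap t(C)$ is adjacent in the moral graph of that set to every other vertex of $P(C)$. These edges arise at $t(C)$, which proves (6). Some $p\in P(C)$ lies in the block of $C$. By (6), $p$ is an ancestor of $t(C)$, and $t(C)$ consists of ancestors of $C$. So $t(C)$ lies in the same block.

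*Step 2. If $p\in P(C)$ lies in the block of $C$, then $\rho(p)=\rho(C)$.*

We use induction along the topological order. The component $C$ is secondary, and (6) gives $\mathrm{An}(C)=C\cup\mathrm{An}(t(C))$. So $\rho(C)=\rho(t(C))$. If $p\in t(C)$ we are done. Otherwise $p\in P(t(C))$, and the induction hypothesis applies to $t(C)$.

*Step 3. If $u$ is a parent of $v$ in $U$, then $\rho(u)\subseteq\rho(v)$.*

By (1′), $uv$ is an edge of $M(\mathrm{An}_U(v))$. Let it arise at $C\subseteq\mathrm{An}_U(v)$. Since $v\in C\cup P(C)$, the vertex $v$ lies in the block of $C$. Thus $\rho(v)=\rho(C)$, by Step 2 if $v\notin C$. As $u$ is an ancestor of $C$, we have $\rho(u)\subseteq\rho(C)$.

*Step 4. For every $W$, $\ G_j^W=M_j(\mathrm{An}_U(W)){\downarrow}W$.*

Put $A=\mathrm{An}(W)$ and $A^*=\mathrm{An}_U(W)$. By Step 3, each primary component in $A^*$ belongs to $\rho(w)$ for some $w\in W$, and so lies in $A$.

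Remove the components of $A^*\setminus A$ in reverse topological order. Each such $C$ is secondary, and is terminal when it is removed. The remaining set is ancestral and contains $P(C)$, so by (2) the set $P(C)$ is already complete in its moral graph. Repeated use of Lemma 2(ii) gives $M(A^*){\downarrow}A=M(A)$. Projecting onto $W$ proves the claim.

By (1′), the right side in Step 4 is the same for $j=1$ and $j=2$. Lemma 1 completes the proof. ∎

### 5.3 PROOF OF THE INCLUSION THEOREM

Necessity follows from Lemma 1, because $V_i$ and $A_i$ are ancestral in $G$.

For sufficiency it is enough to prove $H^A\subseteq M_G(A)$ for each set $A$ that is ancestral in $G$. Indeed, for any $W$ and $A=\mathrm{An}_G(W)$, Lemma 2(i) then gives $H^W\subseteq H^A{\downarrow}W\subseteq G^W$.

We use induction on $|A|$, the empty set being trivial. Let $C=C_i$ be the last component in $A$, and put $P=P_i$ and $A'=A\setminus C$. Then $A_i\subseteq A\subseteq V_i$ and $P\subseteq A'$. Since $C$ is terminal in $V_i$, the edges mentioned in (3) arise at $C$ in $G$. They therefore lie within $C\cup P$ and belong to $M_G(A)$.

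Let $\Gamma=M_H(\mathrm{An}_H(V_i))$. Let $R$ be the set of vertices reachable from $C$ in $\Gamma$ by paths that avoid $P$. Every neighbor of a vertex of $R$ lies in $R\cup P$. Moreover,
$$R\cap V_i=C .$$
Otherwise a shortest path from $C$ to $V_i\setminus(C\cup P)$ avoiding $P$ would give an edge of $H^{V_i}$ that violates (3).

Now let $ab\in H^A$. Take a path $\pi$ from $a$ to $b$ in $M_H(\mathrm{An}_H(A))\subseteq\Gamma$ with no interior vertex in $A$.

*Case 1: $\pi$ meets $R$.* Only the ends of $\pi$ can lie in $P$, so all vertices of $\pi$ outside $P$ lie in $R$. Hence $a,b\in C\cup P$, and the interior of $\pi$ lies in $R\setminus V_i$. If $a$ or $b$ is in $C$, then (3) applies to $ab$.

Otherwise $a,b\in P$, and each edge of $\pi$ has an end $x\in R\setminus V_i$. By Lemma 2(iii) that edge belongs to $M_H(\mathrm{An}_H(w))$, where $w\in V_i$ is reached from $x$ by a forward path meeting $V_i$ only in $w$. This path lies in $\Gamma$, so
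$$w\in(R\cup P)\cap V_i=C\cup P\subseteq A_i .$$
Thus $\pi$ lies in $M_H(\mathrm{An}_H(A_i))$. So $ab\in H^{A_i}$, and (4) applies.

*Case 2: $\pi$ avoids $R$.* Then $a,b\in A'$. If $\pi$ lies in $M_H(\mathrm{An}_H(A'))$, the induction hypothesis applies.

Otherwise some edge $xy$ of $\pi$ arises at a component $D$ of $H$ with $D\subseteq\mathrm{An}_H(A)\setminus\mathrm{An}_H(A')$. Each vertex of $D$ has a forward path to $C$. Such a path avoids $A'$, and hence $P$, so $D\subseteq R$. It follows that $x,y\in R\cup P$, and therefore $x,y\in P$. So $xy$ is the pair $ab$. Since $D\subseteq\mathrm{An}_H(C)$, we have $ab\in H^{A_i}$, and (4) applies.

In each case $ab\in M_G(A)$. ∎

### 5.4 PROOF OF THE HIDDEN VARIABLE THEOREM

Necessity follows from Lemma 1. Assume (3)–(5). Theorem 2 and Lemma 1 give $H^W\subseteq G^W$ for all $W\subseteq V$, and it remains to prove the reverse containment. By Lemma 2(i),
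$$G^W\subseteq G^{\mathrm{cl}(W)}{\downarrow}W\qquad\text{and}\qquad H^W=H^{\mathrm{cl}(W)}{\downarrow}W .$$
We may therefore fix $W$ with $W=\mathrm{cl}(W)$.

*Step 1. Let $a,b,c\in W$ with $a\ne b$. Suppose that $M_G(\mathrm{An}_G(\{a,b,c\}))$ has a path from $a$ to $b$ with no interior vertex in $W$. Then $ab\in H^Z$ whenever $\{a,b,c\}\subseteq Z\subseteq V$.*

Put $W'=\mathrm{cl}(\{a,b,c\})\subseteq W$. The path shows that $ab\in G^{W'}$, so $ab\in H^{W'}$ by (5). Hence $a$ and $b$ are joined in $M_H(\mathrm{An}_H(\{a,b,c\}))$ by a path whose interior vertices are all hidden. That path serves for every such $Z$.

For $x\in V\setminus W$ and $w\in W$, say that $x$ is *tied to* $w$ if $M_G(\mathrm{An}_G(w))$ has a path from $x$ to $w$ that meets $W$ only in $w$.

*Step 2. If $x$ is tied to both $w$ and $w'$, then one of $w,w'$ is an ancestor of the other in $G$.*

We may assume $w\ne w'$. Join the two paths, shorten the result to a path, and apply Step 1 with $a=c=w$, $b=w'$ and $Z=\mathrm{An}_G(\{w,w'\})$. This gives $ww'\in H^Z\subseteq M_G(Z)$. The edge arises at a component $C$ of $G$ contained in, say, $\mathrm{An}_G(w)$. Then $w'\in C\cup P_G(C)\subseteq\mathrm{An}_G(w)$.

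*Step 3. Every edge $ab$ of $G^W$ belongs to $H^W$.*

Let $a=x_0,x_1,\dots,x_s=b$ be a path in $M_G(\mathrm{An}_G(W))$ with no interior vertex in $W$. By Step 1 it suffices to find one $c\in W$ such that the whole path lies in $M_G(\mathrm{An}_G(c))$. For $s=1$ this is immediate, so let $s\ge2$.

For $t=1,\dots,s-1$ we maintain a vertex $c\in W$ such that $x_t$ is tied to $c$ and the subpath $x_0,\dots,x_t$ lies in $M_G(\mathrm{An}_G(c))$. Lemma 2(iii) supplies such a vertex for $t=1$.

Given $c$ for $t$, the same lemma supplies $w\in W$ such that $x_t$ is tied to $w$ and $x_tx_{t+1}\in M_G(\mathrm{An}_G(w))$. By Step 2, one of $c,w$ has both as ancestors. Call that one $c$. The subpath up to $x_{t+1}$ now lies in $M_G(\mathrm{An}_G(c))$. If $t+1<s$, then $x_{t+1}$ is tied to $c$ through $x_t$. If $t+1=s$, we have covered the whole path. ∎

### 5.5 THE EQUIVALENCE ALGORITHM

**Input:** Graphs $G_1$ and $G_2$ on $V$.

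**Output:** Whether they are Markov equivalent.

**A)** Find the components of $G_1$, $G_2$ and $U$, their parent sets, and the secondary components. This takes time $O(e)$ (Tarjan 1972).

**B)** For $j=1,2$, form a list of pairs $(K,A)$. It contains $(B\cup P_U(B),\ \mathrm{An}_U(B))$ for each block $B$, and $(P_j(C),\ \mathrm{An}_j(P_j(C)))$ for each secondary component $C$ of $G_j$.

**C)** For each pair on list $j$, compute the subgraph of $M_j(A)$ induced on $K$.

**D)** Accept if and only if (1) and (2) hold.

Each list has at most $2n$ pairs, and $\sum|K|=O(e)$. So steps B and D take time $O(ne)$. Theorem 4(a) follows from Theorem 1 and the next lemma, which implements step C. Splitting by degree is a technique of Alon, Yuster and Zwick (1997) and of Yuster and Zwick (2005).

**Lemma 3.** *Suppose we are given a graph and $O(n)$ pairs $(K_i,A_i)$, with $A_i$ ancestral, $K_i\subseteq A_i$ and $\sum|K_i|=O(e)$. The subgraphs of $M(A_i)$ induced on $K_i$ can all be computed in time $O(n^{\omega(2,1,1)+\varepsilon})$. If $e\le n^{1+\alpha/2}$, time $O(n^{1+\varepsilon}e)$ suffices.*

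*Proof.* The edges of the graph itself can be inserted in total time $O(ne)$. For the families, define two 0–1 matrices.

- $S$ has a row for each $(i,a)$ with $a\in K_i$, and a column for each section $\sigma$. The entry is 1 if $\sigma\subseteq A_i$ and $a\in F_\sigma$.
- $T$ has a row for each section $\sigma$ and a column for each vertex $b$. The entry is 1 if $b\in F_\sigma$.

Both can be written down in time $O(ne)$. The entry of $ST$ at $((i,a),b)$ is nonzero exactly when $a$ and $b$ share a family $F_\sigma$ with $\sigma\subseteq A_i$. Since $S$ has $O(n^2)$ rows, the first bound follows.

Now let $e\le n^{1+\alpha/2}$. Write $f(a)$ for the number of families containing $a$, so that $\sum_a f(a)=\sum_\sigma|F_\sigma|\le2e$. Adjacency is symmetric, so we need only the entries with $f(b)\ge f(a)$. For powers of two $p,q\le n$, consider the part of the product given by
$$p\le f(a)<2p,\qquad q\le|F_\sigma|<2q,\qquad f(b)\ge p .$$
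These $O(\log^2n)$ parts contain every contribution that we need.

If $pq\le n$, then for each row $(i,a)$ we run through the relevant families containing $a$ and mark their members. This costs $O(pq)=O(n)$ for each of the $O(e)$ rows.

If $pq>n$, the part involves $u\le\min(n,2e/q)$ sections and $w\le\min(n,2e/p)$ columns. Therefore
$$uw\le 4e^2/n\le4n^{1+\alpha}.$$
Split the rows into $O(e/n)$ groups of at most $n$. Each group requires the product of an $n\times u$ matrix and a $u\times w$ matrix.

We have $\omega(1,1,\alpha)=\omega(1,\alpha,1)=2$. By convexity and monotonicity, $\omega(1,x,y)\le2$ whenever $x,y\le1$ and $x+y\le1+\alpha$. So each product takes time $O(n^{2+\varepsilon/2})$. The bound is uniform in $u$ and $w$, since $(x,y)$ may be rounded up to a sufficiently fine fixed grid.

Summing over the groups and the parts gives $O(n^{1+\varepsilon}e)$. ∎

### 5.6 THE REMAINING RUNNING TIMES

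*Proof of Theorem 4(b).* Any one moral graph has $O(\Delta e)$ edges and can be listed in that time. Lists of pairs are compared by radix sorting. Perform step A, and fix topological orders of the two graphs.

We check (2) first, for each graph. Test (6) for all secondary components. This takes total time $O(e)$ if the components are grouped by $t(C)$. By Step 1 of §5.2, a failure refutes (2). If (6) holds, then $\mathrm{An}(P(C))=\mathrm{An}(t(C))$. If in addition $t(C)$ is a single vertex, then $P(C)$ lies in its family, and (2) holds at $C$.

For each cyclic component $D$, list $M(\mathrm{An}(D))$ and look up all pairs within $P(C)$ for the components with $t(C)=D$. Components $C$ with one vertex contribute $O(\Delta e)$ pairs altogether. Each cyclic $C$ contributes $O(\Delta e)$ pairs, since we may reject at once if there are more pairs than moral edges. The total time is $O(k\Delta e)$.

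Now suppose that (2) holds. At most $k$ blocks $B$ contain a cyclic component of either graph. For these, compare the two moral graphs of $\mathrm{An}_U(B)$ directly.

For every other block $B$, every $v\in B$ and $j=1,2$, let $K$ be the family of $v$ in $G_{3-j}$. Let $w$ be the last vertex of $K\cap B$ in the order of $G_j$. Test whether $K\subseteq F^j_w$. Grouped by $w$, these tests take time $O(e)$.

If all tests succeed, then each moral edge arising inside a block $B$ in one graph belongs to the moral graph of $\mathrm{An}_U(B)$ in the other. This gives (1′).

Conversely, assume (1′). The direct comparisons then succeed. With $B,K,w$ as above, let $a\in K\setminus\{w\}$. The pair $aw$ arises at some component of $G_j$ in $\mathrm{An}_U(B)$. Take the earliest such component. It has $w$ as an ancestor, so it lies in $B$ and is a single vertex $y$.

If $y\ne w$, then $w$ is a parent of $y$. So $\{y\}$ is secondary, and $y\ne a$ by the choice of $w$. Thus $a,w\in P_j(\{y\})$, and by (2) the pair arises at an earlier component in $\mathrm{An}_U(B)$. This is a contradiction. Hence $y=w$ and $a\in F^j_w$, so the test succeeds. ∎

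*Proof of Theorem 4(c) and (d).* Given $W$, form an auxiliary undirected graph from the edges of $H$ within $\mathrm{An}_H(W)$. For each section $\sigma$ in that set, add a new node adjacent to the members of $F_\sigma$. Delete $W$, and record for each remaining connected component its set of neighbors in $W$.

This takes time $O(e)$ and gives at most $2n$ sets, of total size $O(e)$. Two vertices of $W$ are adjacent in $H^W$ exactly when they are joined by an edge of $H$ or lie in a common recorded set. The same construction applies to $G$.

The subgraph of $H^W$ induced on a set $K$ of size $s\ge1$ can now be found in time $O(se)$ by listing pairs. Alternatively, multiply the $s\times2n$ incidence matrix of the recorded sets by its transpose, in $s\times s$ pieces. This takes time $O(e+ns^{\omega-1+\varepsilon})$.

To check (3), first verify in time $O(e)$ that, for $W=V_i$, every edge within $W$ and every recorded set that meets $C_i$ lies inside $K_i=C_i\cup P_i$. This is necessary for (3). What remains of (3) and (4) is a comparison of subgraphs induced on $K_i$. We have $|K_i|\le n$ and $\sum|K_i|\le2e$, so the total time is $O(e^2)$ by the first method and $O(n^{\omega-1+\varepsilon}e)$ by the second.

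Each of the $O(n^3)$ instances of (5) takes time $O(e)$ by the same construction. Since we may take $e=O(n^2)$, Theorem 3 gives (d). ∎

### 5.7 THE REDUCTIONS

*Proof of Theorem 5.* Let $X,Y,Z$ be lists of vectors in $\{0,1\}^m$. Take one vertex for each member of $X$, each member of $Y$ and each coordinate, and two vertices $u_z,v_z$ for each $z\in Z$. The graph $G_1$ has the following arrows.

- $x\to t$ for each $x\in X$ and each coordinate $t$ with $x_t=1$, and likewise for $Y$.
- $u_z\rightleftarrows v_z$ for each $z\in Z$.
- $t\to u_z$ and $t\to v_z$ whenever $z_t=1$.
- $x\to u_z$ and $y\to v_z$ for all $x\in X$, $y\in Y$ and $z\in Z$.

The graph $G_2$ has these arrows, and also $x\to v_z$ for all $x\in X$ and $z\in Z$.

The two graphs have the same ancestor relation. So their components are the blocks, and none is secondary. The same pairs arise at each component in both graphs, except that at $\{u_z,v_z\}$ the graph $G_2$ also has all pairs $xy$ with $x\in X$ and $y\in Y$.

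The ancestors of $\{u_z,v_z\}$ are that set itself, $X$, $Y$, and the coordinates with $z_t=1$. Condition (1) therefore says that for all $x,y,z$ there is a coordinate $t$ with $x_t=y_t=z_t=1$. By Theorem 1, the graphs are equivalent exactly when there is no orthogonal triple. We always have $I(G_2)\subseteq I(G_1)$, so deciding $I(G_1)\subseteq I(G_2)$ answers the same question.

For (a), we may assume $\varepsilon\le1$. Given three lists of $n$ vectors, split $Z$ into $O(n^{1-\delta})$ groups of at most $\lceil n^\delta\rceil$ vectors, and apply the construction to each group. Each pair of graphs has $O(nm)$ vertices and $O(n^{1+\delta}m)$ edges. Add isolated vertices until the number of vertices is $N=\kappa nm$, where the constant $\kappa$ is large enough that there are at most $N^{1+\delta}$ edges. An algorithm with time $O(N^{2+\delta-\varepsilon})$ would then solve 3-OV in time
$$O\big(n^{1-\delta}(nm)^{2+\delta-\varepsilon}\big)=O(n^{3-\varepsilon}m^3),$$
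contrary to the conjecture.

For (b), the construction with $m=O(n)$ gives one reduction. For the other, let $G_1$ and $G_2$ be directed. Condition (1′) holds exactly when, for all $v$ and $j$, the family $F_v^{3-j}$ is complete in $M_j(\mathrm{An}_U(v))$. Together with (2), this expresses equivalence by $O(n)$ requirements of the form
$$K_i\text{ is complete in }M_{j_i}(A_i),\qquad\text{where }K_i\subseteq A_i .$$
All the sets can be computed in time $O(n^{\omega+\varepsilon})$ by transitive closure and Boolean matrix multiplication.

Introduce a coordinate $(j,v)$ for each family $F^j_v$, and two coordinates $i',i''$ for each requirement $i$. Define the following vectors, with all other entries 0.

- For each vertex $a$, the vector $x_a$ is 1 at $(j,v)$ if $a\in F_v^j$, at $i'$ if $a\notin K_i$, and at every $i''$.
- For each vertex $b$, the vector $y_b$ is 1 at $(j,v)$ if $b\in F_v^j$, at every $i'$, and at $i''$ if $b\notin K_i$.
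- For each requirement $i$, the vector $z_i$ is 1 at $(j_i,v)$ for all $v\in A_i$, at $i'$, and at $i''$.

The triple $(x_a,y_b,z_i)$ is orthogonal exactly when $a,b\in K_i$ and no family $F_v^{j_i}$ with $v\in A_i$ contains both. This forces $a\ne b$, because $a\in A_i$ and $a$ belongs to its own family. So an orthogonal triple exists exactly when some requirement fails. The three lists can be brought to equal length by repeating vectors. ∎
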